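# THE COST OF DROPPING THE TYPE-ONE CONDITION IN VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS OF SEGMENT-VALUED MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study common solutions of finitely many inverse strongly monotone variational inequalities and $m$ multi-valued fixed point problems in a real Hilbert space, assuming neither the endpoint condition nor the type-one condition. Suppose a solution lies within distance $R$ of the starting point. For nonexpansive mappings whose values are segments, of length at most $R$ at the starting point, we give a method that reaches residual $\varepsilon\le R$ in $(AR/\varepsilon)^{8m+9}$ evaluations, where $A$ is an absolute constant. The solution set may be disconnected, and the exponent must grow linearly with $m$. For demicontractive-type mappings with a fixed constant and values of a fixed positive dimension, the optimal number of evaluations in infinite dimensions is $\exp(\Theta(R^2/\varepsilon^2))$, whereas $O(R^2/\varepsilon^2)$ suffice under the type-one condition. In the nonexpansive segment-valued case, we also approximately minimize a Lipschitz convex function over a bounded part of the solution set at polynomial cost.

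*2020 Mathematics Subject Classification:* 47H04, 47H09, 47J25, 68Q17.

*Keywords:* Variational inequality, multi-valued mapping, type-one condition, endpoint condition, oracle complexity.

## 1. Introduction

Let $H$ be a real Hilbert space. We write $CB(H)$ for its nonempty closed bounded subsets and $\mathcal H$ for the Hausdorff metric. For $S:H\to CB(H)$, let $F(S)=\{p:p\in Sp\}$, and let $P_Sx$ be the set of points of $Sx$ nearest to $x$. The mapping $S$ is called

(i) *nonexpansive* if $\mathcal H(Sx,Sy)\le\|x-y\|$ for all $x,y$;

(ii) *quasi-nonexpansive* if $F(S)\neq\emptyset$ and this inequality holds whenever $y\in F(S)$;

(iii) *demicontractive-type* with constant $k\in[0,1)$ if $F(S)\ne\emptyset$ and
$$\mathcal H(Sx,Sp)^2\le\|x-p\|^2+k\,d(x,Sx)^2,\qquad x\in H,\ p\in F(S);\tag{1.1}$$

(iv) *of type one* if $\|u-v\|\le\mathcal H(Sx,Sy)$ whenever $u\in P_Sx$ and $v\in P_Sy$.

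It satisfies the *endpoint condition* if $Sp=\{p\}$ for all $p\in F(S)$.

Let $C\subset H$ be nonempty, closed and convex, and let $f_1,\dots,f_N:H\to H$ be $\alpha$-inverse strongly monotone, that is, $\langle f_jx-f_jy,x-y\rangle\ge\alpha\|f_jx-f_jy\|^2$. Put $VI(C,f)=\{x\in C:\langle fx,y-x\rangle\ge0\ \text{for all }y\in C\}$. The problem is to find a point of
$$\Omega=\bigcap_{i=1}^mF(S_i)\cap\bigcap_{j=1}^NVI(C,f_j).\tag{1.2}$$

In 1969, Nadler [7] obtained fixed points of multi-valued contractions by choosing each new value close to the preceding one. In 1991, Pietramala [10] showed that Browder's convergence theorem [1] does not extend to general multi-valued nonexpansive mappings. Later convergence theorems usually assume the endpoint condition [12, 13] or the nonexpansivity of $P_S$ [11].

In 2012, Censor, Gibali and Reich [2] treated common solutions of variational inequalities. In 2022, Olona and Narain [9] proposed a viscosity method for (1.2) with demicontractive-type mappings. One of their stated aims was to dispense with the endpoint condition, which they replaced by the type-one condition.

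All these hypotheses ensure that a nearest point of $Sx$ indicates a direction towards every solution, and they force $\Omega$ to be convex. They cannot simply be deleted.

**Example 1.1.** Let $E\subset[0,1]$ be nonempty and closed. On $\mathbb R^2$, put $S(s,t)=[0,1]\times\{d(s,E)\}$, $C=\mathbb R\times\{0\}$ and $f=0$. Then $S$ is nonexpansive and $\Omega=E\times\{0\}$. Start the method of [9] at $(u,0)$, where $u\in[0,1]\setminus E$, and use the constant contraction with value $(u,0)$. The method never moves.

This raises the question of what any method can achieve without such hypotheses. Fix $\lambda\in(0,2\alpha)$, put $U_j=P_C(I-\lambda f_j)$, and define
$$\operatorname{res}(x)=\max_{i,j}\{d(x,S_ix),\ \|x-U_jx\|\}.$$
A point with $\operatorname{res}(x)\le\varepsilon$ is an *$\varepsilon$-solution*.

A method knows $C$, $\lambda$, a starting point $x_1$, and numbers $0<\varepsilon\le R$ such that the closed ball $B=B(x_1,R)$ meets $\Omega$. One *evaluation* at a point $x$ returns all the sets $S_ix$ and all the vectors $f_jx$. Our upper bounds are deterministic and hold in every Hilbert space. Our lower bounds hold in every infinite-dimensional one, for all randomized methods that succeed with probability at least $1/2$.

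Call $S$ *thin* if all its values are closed segments, possibly single points, or if all its values have at most two points. The results are the following.

(i) For $m$ thin nonexpansive mappings with $\operatorname{diam}S_ix_1\le R$, an $\varepsilon$-solution can be found in $(AR/\varepsilon)^{8m+9}$ evaluations (Theorem 3.2). The exponent cannot be lowered below $m/2$. If values of arbitrary dimension are allowed, no bound in terms of $R/\varepsilon$ exists, even for $m=1$ (Theorem 3.4).

(ii) For demicontractive-type mappings with fixed $k$ and values of dimension at most a fixed $r\ge1$, the optimal cost is $\exp(\Theta(R^2/\varepsilon^2))$ (Theorems 3.5 and 3.7(a)). The lower bound uses one discontinuous segment-valued mapping which satisfies all the hypotheses on the mappings in [9] except the type-one condition. With that condition the cost is $O(R^2/\varepsilon^2)$.

(iii) The Lipschitz constant $1$ in (i) is sharp. For each $\eta>0$, the cost is exponential for $(1+\eta)$-Lipschitz segment-valued mappings, even if $\mathcal H(Sx,Sp)\le\|x-p\|$ for all $x\in H$ and $p\in\Omega$ (Theorem 3.7(b)).

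We do not determine whether the cost is polynomial for nonexpansive mappings with convex values of a fixed dimension $r\ge2$.

Our method combines relaxation steps in the spirit of Motzkin and Schoenberg [6] with Browder's regularization and Nadler's choice of values. The additional idea is that the first failure of a nearest-point step reveals a half-space in which a correct value can be followed from then on.

The lower bounds use the classical argument of hiding a solution in one of many disjoint regions (see [8]). Exponential lower bounds for general Lipschitz mappings are due to Hirsch, Papadimitriou and Vavasis [4], but single-valued mappings satisfying (1.1) are easy. The complexity of fixed points of set-valued contractions is studied in [14]. We know of no earlier complexity classification for (1.2) without the hypotheses discussed above.

## 2. Preliminaries

For a closed convex set $K$, a point $p\in K$ and any $v\in H$,
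$$\|P_Kv-p\|^2\le\|v-p\|^2-\|v-P_Kv\|^2.\tag{2.1}$$
Each $U_j$ is nonexpansive and has fixed point set $VI(C,f_j)$. Expanding $\|U_jx-p\|^2\le\|x-p\|^2$ gives
$$\langle U_jx-x,\ p-x\rangle\ge\tfrac12\|U_jx-x\|^2,\qquad p\in\Omega.\tag{2.2}$$
We say that $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $d(x_n,Sx_n)\to0$ imply $x\in Sx$. The letters $A,A_1,A_2$ denote absolute constants.

**Lemma 2.1** ([5]). *If $S:H\to CB(H)$ is nonexpansive and has compact values, then $I-S$ is demiclosed at zero.*

A value of a thin mapping is $[a,b]$ or $\{a,b\}$. We call $a$ and $b$ its *ends*.

**Lemma 2.2.** *Let $S$ be thin and nonexpansive, and let $Sx$ have ends $a,b$. For every $x'$, the ends $a',b'$ of $Sx'$ can be ordered so that*
$$\max\{\|a-a'\|,\|b-b'\|\}\le\|x-x'\|.$$

*Proof.* Let $\Delta(x,x')$ be the minimum of the left side over the two orderings. It satisfies the triangle inequality. For sets with at most two points it equals $\mathcal H(Sx,Sx')$, which settles that case.

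For segments, it suffices to show that $\limsup_{x'\to x}\Delta(x,x')/\|x-x'\|\le1$ at every $x$. The lemma then follows from the mean value inequality for Dini derivatives along a line. If $a=b$, then $\Delta(x,x')=\mathcal H(Sx,Sx')$.

Let $a\ne b$. As $x'\to x$, we can order the ends so that $a'\to a$ and $b'\to b$. Let $u$ and $u'$ be the unit vectors along $b-a$ and $b'-a'$, and put $v=a'-a$. If $\langle v,u\rangle\le0$, then $\|v\|=d(a',Sx)\le\|x-x'\|$. Otherwise $\langle v,u'\rangle\ge-\|v\|\|u-u'\|$, and
$$\|x-x'\|^2\ge d(a,Sx')^2\ge\min_{s\ge0}\|v+su'\|^2\ge\|v\|^2(1-\|u-u'\|^2).$$
Since $u'\to u$, this is the required estimate for $a'$. The estimate for $b'$ is symmetric. $\square$

The ends need not admit a continuous ordering on $H$. An example in the complex plane is $S(\rho e^{i\theta})=[-1,1]\,\rho e^{i\theta/2}$.

**Lemma 2.3.** *Let $S$ be thin and nonexpansive, and let $V$ be an open star-shaped set on which $\operatorname{diam}Sz>0$. Then the ends of $Sz$ can be written as $\mathbf a(z),\mathbf b(z)$, where $\mathbf a$ and $\mathbf b$ are nonexpansive on every segment contained in $V$.*

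*Proof.* Let $z\in V$, let $Sz$ have ends $a,b$, and put $\ell=\|a-b\|$. On $B(z,\ell/8)$, one end stays within $\ell/8$ of $a$ and the other stays within $\ell/8$ of $b$. For any two points of this ball, the matching of Lemma 2.2 must respect these labels. Thus both local branches are nonexpansive.

The pairs consisting of a point $z\in V$ and an end of $Sz$ therefore form a two-sheeted covering of $V$. Since $V$ is simply connected and locally path connected, the covering is trivial [3, Proposition 1.33]. Its two sections are locally nonexpansive, hence nonexpansive on segments in $V$. $\square$

**Lemma 2.4.** *Consider $Q$ instances of (1.2), indexed by $p$, with the same known data. Let the sets $W_p$ be pairwise disjoint. Suppose that outside $W_p$, instance $p$ has no $\varepsilon$-solution and its evaluations agree with a reference rule independent of $p$. Then finding an $\varepsilon$-solution requires at least $Q/2-1$ evaluations.*

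*Proof.* Suppose a method uses at most $q$ evaluations. Fix its random choices and run it against the reference rule, for at most $q$ evaluations. Its queries and output meet at most $q+1$ of the sets $W_p$. On every other instance it behaves identically and fails. Its success probability, averaged over $p$, is therefore at most $(q+1)/Q$. $\square$

## 3. Main Results

We first describe the method for thin nonexpansive mappings. After a dilation we may assume that $R=1$, so that $B=B(x_1,1)$ and $\varepsilon\le1$. Put
$$\sigma=10^{-4}\varepsilon^4,\qquad\tau=\frac{\sigma}{20},\qquad\nu=\frac{\tau\varepsilon^2}{500},\qquad n_0=\Big\lfloor\frac{16}{\varepsilon^2}\Big\rfloor+1.$$
Let $M$ be the least integer with $2(1-\tau)^{M-1}\le\nu$. Let $G$ consist of $1$ and the multiples of $\nu$ in $[0,1]$. All unspecified choices below are made by fixed rules.

A *tracker* for $S$ on a closed convex set $K\subset B$ stores a point $z\in K$ and an ordering $(a,b)$ of the ends of $Sz$. A *step* with parameters $(\beta,x)\in[0,1]\times B$ computes
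$$y=(1-\beta)a+\beta b,\qquad z^+=P_K\big(\tau x+(1-\tau)y\big).\tag{3.1}$$
It then evaluates $Sz^+$, orders its ends to match $(a,b)$ as in Lemma 2.2, and stores the result. A *call* $(\beta,x)$ consists of $M$ such steps and returns the last point. The tracker keeps its state between calls.

**Algorithm 3.1.** A *plan* assigns to each $i\le m$ a time $n_i\in\{1,\dots,n_0,\infty\}$ and a number $\beta_i\in G$. For each plan, start afresh from $x_1$ and do the following for $n=1,\dots,n_0$.

1. If $\operatorname{res}(x_n)\le\varepsilon$, output $x_n$ and stop.
2. Select a mapping whose residual at $x_n$ exceeds $\varepsilon$. Put $y=U_jx_n$ if it is $U_j$, and take $y\in P_{S_i}x_n$ if it is $S_i$. Let $e_n=(y-x_n)/\|y-x_n\|$.
3. If the mapping is some $U_j$, or is $S_i$ with $n<n_i$, put
$$x_{n+1}=P_B\big(x_n+\tfrac\varepsilon4e_n\big).\tag{3.2}$$
4. If the mapping is $S_i$ with $n\ge n_i$, proceed as follows.
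   - If $S_i$ has no tracker yet, start one at $x_n$ on
   $$K_i=\{q\in B:\langle e_n,q-x_n\rangle\le\varepsilon/4\}.\tag{3.3}$$
   Make the call $(0,x_n)$. Then make calls $(\beta,x_n)$, raising $\beta$ from $0$ to $\beta_i$ in $\lceil1/\tau\rceil$ equal increments.
   - Let $x_{n+1}$ be the result of the call $(\beta_i,x_n)$ to the tracker of $S_i$.

**Theorem 3.2.** *Let $S_1,\dots,S_m:H\to CB(H)$ be thin and nonexpansive, let $f_1,\dots,f_N$ be $\alpha$-inverse strongly monotone, and let $0<\lambda<2\alpha$. Suppose that $\Omega\cap B(x_1,R)\ne\emptyset$, that $\operatorname{diam}S_ix_1\le R$ for every $i$, and that $0<\varepsilon\le R$. Then Algorithm 3.1 outputs an $\varepsilon$-solution after at most $(AR/\varepsilon)^{8m+9}$ evaluations.*

Keep the normalization $R=1$ and fix $p\in\Omega\cap B$. Since $d(p,S_ix_1)\le1$, we have $S_ix_1\subset B(x_1,3)$. Hence
$$S_iz\subset B(x_1,4),\qquad\operatorname{diam}S_iz\le3\qquad(z\in B).\tag{3.4}$$
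The proof rests on the next lemma.

**Lemma 3.3.** *Let $S$ be one of the $S_i$, and let $K\subset B$ be closed and convex with $p\in K$. Assume that*
$$\max_{v\in Sq}\|v-q\|\ge\varepsilon^2/9\qquad\text{for every }q\in K.\tag{3.5}$$
*Run a tracker for $S$ on $K$ so that the parameters $\beta$ of consecutive calls differ by at most $\tau$. Then there is $\beta_*\in G$, determined by $p$ and the state after the first call, with the following property. If a later call $(\beta_*,x)$ has $d(x,Sx)>\varepsilon$, its result $z^+$ satisfies*
$$\|z^+-p\|^2\le\|x-p\|^2-\varepsilon^2/16.$$

*Proof.* **Step 1: after the first call, the tracker moves slowly.** Number all steps consecutively from $0$. Step $l$ starts from $(z_l,a_l,b_l)$, has parameters $(\beta^l,x^l)$, and uses the point $y_l$ in (3.1). Put $s_l=\|z_{l+1}-z_l\|$. The matching of the ends and (3.4) give
$$s_l\le(1-\tau)s_{l-1}+3|\beta^l-\beta^{l-1}|+\tau\|x^l-x^{l-1}\|.$$
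Within a call the last two terms vanish. Since $s_l\le2$, the last step of every call has length at most $\nu$. Consequently, for $l\ge M$,
$$s_l\le\nu+5\tau\le6\tau,\qquad\|z_l-P_Ky_l\|\le s_l+\tau\|x^l-y_l\|\le11\tau\le\sigma.\tag{3.6}$$

**Step 2: the values do not collapse between the tracker and $p$.** We claim that for $l\ge M$,
$$\operatorname{diam}Sw>4\sigma\qquad\text{for all }w\in[z_l,p].\tag{3.7}$$
Write $z=z_l$, $y=y_l$, $\bar z=P_Ky$ and $D=\|z-p\|\le2$. Suppose that $w=(1-s)z+sp$ violates (3.7), and take any $v\in Sw$. By Lemma 2.2, the convex hull of $Sw$ contains a point within $sD$ of $y$ and a point within $(1-s)D$ of $p$. Thus
$$\|v-y\|\le sD+4\sigma,\qquad\|v-p\|\le(1-s)D+4\sigma.\tag{3.8}$$

It follows from (3.8) and (3.6) that $\|y-p\|\le\|\bar z-p\|+9\sigma$. By (2.1),
$$\|y-\bar z\|^2\le36\sigma+81\sigma^2\le37\sigma,$$
so $\|y-z\|\le7\sqrt\sigma$. Also $D\le\|\bar z-p\|+\sigma\le\|y-p\|+\sigma$, which gives $D^2-\|y-p\|^2\le4\sigma$.

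For $w'=(1-s)y+sp$, we obtain from (3.8)
$$\begin{aligned}\|v-w'\|^2&=(1-s)\|v-y\|^2+s\|v-p\|^2-s(1-s)\|y-p\|^2\\&\le s(1-s)\big(D^2-\|y-p\|^2+16\sigma D\big)+16\sigma^2\le10\sigma.\end{aligned}$$
Therefore $\|v-w\|\le(\sqrt{10}+7)\sqrt\sigma<\varepsilon^2/9$ for every $v\in Sw$. Since $w\in K$, this contradicts (3.5).

**Step 3: the tracker never exchanges the two ends.** Let
$$V=\{z\in H:\operatorname{diam}Sw>0\text{ for all }w\in[z,p]\}.$$
This set is open and star-shaped about $p$. The function $\operatorname{diam}S(\cdot)$ is $2$-Lipschitz, so (3.7) gives $B(z_l,\sigma)\subset V$ for $l\ge M$.

Take $\mathbf a,\mathbf b$ from Lemma 2.3, named so that $(a_M,b_M)=(\mathbf a(z_M),\mathbf b(z_M))$. Suppose this equality holds at some $l\ge M$ and fails at $l+1$. Then $a_{l+1}=\mathbf b(z_{l+1})$. Since $[z_l,z_{l+1}]\subset V$,
$$\|a_l-b_l\|\le\|a_l-a_{l+1}\|+\|\mathbf b(z_{l+1})-\mathbf b(z_l)\|\le2s_l\le2\sigma,$$
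contrary to (3.7). So the equality holds for all $l\ge M$.

Write $p=(1-\bar\beta)\mathbf a(p)+\bar\beta\,\mathbf b(p)$ with $\bar\beta\in[0,1]$. As $[z_l,p]\subset V$,
$$\|(1-\bar\beta)a_l+\bar\beta b_l-p\|\le\|z_l-p\|\qquad(l\ge M).\tag{3.9}$$
Let $\beta_*$ be a point of $G$ nearest to $\bar\beta$. If the values of $S$ have at most two points, then $\beta_*=\bar\beta\in\{0,1\}$.

**Step 4: progress.** Let $z,y,z^+$ be as in (3.1) for the last step of a later call $(\beta_*,x)$. Then $y\in Sz$ and $\|z^+-z\|\le\nu$. By (3.9) and (3.4), $\|y-p\|\le\|z^+-p\|+4\nu$. Hence
$$\|y-p\|^2\le\|z^+-p\|^2+17\nu.$$
The function $v\mapsto\|v-p\|^2-\|v-z^+\|^2$ is affine, so (2.1) gives
$$\|z^+-p\|^2\le\tau\big(\|x-p\|^2-\|x-z^+\|^2\big)+(1-\tau)\big(\|y-p\|^2-\|y-z^+\|^2\big).$$
Combining these inequalities and using $(1-\tau)/\tau\ge1$, we get
$$\|z^+-p\|^2+\|x-z^+\|^2+\|y-z^+\|^2\le\|x-p\|^2+0.034\,\varepsilon^2.\tag{3.10}$$

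On the other hand,
$$\varepsilon<d(x,Sx)\le\|x-y\|+\|x-z\|\le2\|x-z^+\|+\|y-z^+\|+\nu.$$
By the Cauchy–Schwarz inequality, $\|x-z^+\|^2+\|y-z^+\|^2\ge(\varepsilon-\nu)^2/5\ge0.19\,\varepsilon^2$. Substituting in (3.10) proves the lemma. $\square$

*Proof of Theorem 3.2.* We construct, as the run proceeds, a plan for which every iteration that does not stop satisfies
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\varepsilon^2/16.\tag{3.11}$$
The step (3.2) satisfies (3.11) whenever
$$\langle e_n,p-x_n\rangle\ge\varepsilon/4.\tag{3.12}$$
By (2.2), this holds when some $U_j$ is selected. Let $n_i$ be the first time at which $S_i$ is selected and (3.12) fails. If there is no such time, put $n_i=\infty$ and $\beta_i=0$.

Suppose that $n=n_i$ is finite. Then $p\in K_i$. We check (3.5) for $K_i$. Let $y\in S_ix_n$ be the selected point, and put $\delta=\|y-x_n\|>\varepsilon$. For $q\in K_i$,
$$\|y-q\|^2-\|x_n-q\|^2=\delta^2-2\delta\langle e_n,q-x_n\rangle\ge\varepsilon^2/2.$$
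Since $\|x_n-q\|\le2$, it follows that $\|y-q\|\ge\|x_n-q\|+\varepsilon^2/9$. By nonexpansivity, some $v\in S_iq$ satisfies $\|v-y\|\le\|x_n-q\|$. Then $\|v-q\|\ge\varepsilon^2/9$, as required.

The run up to the end of this tracker's first call does not depend on $\beta_i$. We may therefore take $\beta_i$ to be the number $\beta_*$ of Lemma 3.3. Then (3.11) holds whenever this tracker produces $x_{n+1}$.

Since $\|x_1-p\|\le1$, inequality (3.11) cannot hold $n_0$ times. The run with this plan therefore stops at an $\varepsilon$-solution.

There are at most $((n_0+1)|G|)^m\le(A_1\varepsilon^{-8})^m$ plans. As $M=O(\varepsilon^{-4}\log(2/\varepsilon))$, each run uses at most
$$n_0+M\big(n_0+m(\lceil1/\tau\rceil+1)\big)\le A_2m\varepsilon^{-9}$$
evaluations. This gives the stated bound. $\square$

Next we show that the exponent must grow linearly with $m$, and that some restriction on the values is necessary.

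**Theorem 3.4.** *Let $H$ be infinite-dimensional and $N=1$.*

(a) *Under the hypotheses of Theorem 3.2, finding an $\varepsilon$-solution requires in the worst case at least $\frac12\big(R/(24m^{3/2}\varepsilon)\big)^{m/2}-1$ evaluations.*

(b) *For one nonexpansive mapping with compact convex values of dimension $r$, and for $\varepsilon\le R/100$, it requires in the worst case at least $\frac12e^{r/8}-1$ evaluations.*

*Proof.* (a) Let $R=1$ and $x_1=0$. Put $\theta=3\sqrt m\,\varepsilon$. We may assume $\theta<1$, since otherwise the bound is trivial. Fix $2m$ orthonormal vectors, and denote the corresponding coordinates of $x$ by $(s_i,t_i)$, $i\le m$. Put
$$\rho=m^{-1/2},\qquad J=[-\rho/2,\rho/2],\qquad\psi(s)=\sqrt{\rho^2-(P_Js)^2}.$$
Let $S_ix$ consist of the points obtained from $x$ by replacing $(s_i,t_i)$ with $(s,\psi(s_i))$, where $s\in J$. These are segments of length $\rho$. The mapping $S_i$ is nonexpansive because $\psi$ is.

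The $i$th pair of the point of $S_ix$ nearest to $x$ has length $\rho$. So every $\varepsilon$-solution satisfies $\|x\|\ge1-\sqrt m\,\varepsilon$.

Let $p$ have pairs $(s_i,\psi(s_i))$ with $s_i\in J$, and no other components. It is a unit vector fixed by every $S_i$. Put
$$D_0=B(0,1-\theta),\qquad D_p=\operatorname{conv}(D_0\cup\{p\}),\qquad W_p=\{x:\langle x,p\rangle>(1-\theta)\|x\|\}.$$
Take $C=H$, $f_1=I-P_{D_p}$ and $\alpha=\lambda=1$. Then $U_1=P_{D_p}$ and $p\in\Omega$.

Outside $W_p$, the variational characterization of projections gives $P_{D_p}=P_{D_0}$. An $\varepsilon$-solution there would satisfy $\|x\|\le1-\theta+\varepsilon$, which is impossible.

If $x\in W_p$, then $\big\|x/\|x\|-p\big\|<\sqrt{2\theta}$. Hence $W_p$ and $W_{p'}$ are disjoint when $\|p-p'\|\ge\sqrt{8\theta}$. A grid in $J^m$ provides at least $(\rho/\sqrt{8\theta})^m=(24m^{3/2}\varepsilon)^{-m/2}$ such points. Apply Lemma 2.4.

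(b) We may take $\varepsilon=1/100$. Use the same construction with $r$ pairs, but let a single mapping replace all the pairs at once. Its values are $r$-dimensional cubes. Every $\varepsilon$-solution now satisfies $\|x\|\ge1-\varepsilon$, so we can take $\theta=3\varepsilon$. Then $\sqrt{8\theta}<1/2$.

By Hoeffding's inequality, a Hamming ball of radius $r/4$ contains at most the fraction $e^{-r/8}$ of the vertices of $J^r$. A greedy choice therefore gives at least $e^{r/8}$ vertices at mutual distance at least $1/2$. Apply Lemma 2.4 again. $\square$

We now turn to demicontractive-type mappings.

**Theorem 3.5.** *Let $f_1,\dots,f_N$ and $\lambda$ be as in Theorem 3.2, and let $\Omega\cap B(x_1,R)\neq\emptyset$. Suppose that each $S_i:H\to CB(H)$ satisfies (1.1) for all $p\in\Omega$, and that each of its values lies in an affine subspace of dimension at most $r$. Put*
$$T=\Big\lfloor\frac{16R^2}{(1-k)^2\varepsilon^2}\Big\rfloor.$$
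*Then $2\cdot3^{(r+1)T}$ evaluations suffice to find an $\varepsilon$-solution. If the $S_i$ are also of type one, then $T+1$ suffice.*

*Proof.* Fix $p\in\Omega\cap B$ and put $\delta=(1-k)\varepsilon/4$. At a point $x$ with $\operatorname{res}(x)>\varepsilon$, we list at most $3^{r+1}$ unit vectors $e$, one of which satisfies $\langle e,p-x\rangle\ge\delta$. If $\|x-U_jx\|>\varepsilon$, one vector suffices by (2.2).

Suppose that $d(x,S_ix)>\varepsilon$. Let $y$ be a point of $S_ix$ nearest to $p$. By (1.1),
$$\|y-p\|^2\le\|x-p\|^2+k\|y-x\|^2,\quad\text{so}\quad\langle y-x,p-x\rangle\ge\tfrac{1-k}2\|y-x\|^2.\tag{3.13}$$
Thus the projection of $p-x$ onto the linear span of $S_ix-x$ has norm at least $2\delta$. This span has dimension at most $r+1$. A maximal $1$-separated subset of its unit sphere has at most $3^{r+1}$ elements. Every unit vector of the span has inner product at least $1/2$ with one of them, so this subset is the required list.

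Form the tree with root $x_1$ in which the children of $x$ are the points $x+\delta e$. Along one branch, $\|x-p\|^2$ drops by at least $\delta^2$ at each step until an $\varepsilon$-solution is reached. Searching to depth $T$ therefore finds one.

Under the type-one condition, every $y\in P_{S_i}x$ satisfies (3.13), because $p\in P_{S_i}p$. One child then suffices. $\square$

For the lower bounds we use the complete binary tree of depth $n\ge1$. Choose orthonormal vectors $e_v$, indexed by its non-root nodes, and a unit vector $e_0$ orthogonal to all of them. Identify a leaf with the sum $p$ of the vectors $e_v$ along its path, so that $\|p\|=\sqrt n$. Write $e_p$ for the last vector on this path.

Let $K$ be the convex hull of the $2^n$ leaves. For $z\in K$, the coordinate $z_v=\langle z,e_v\rangle$ is the total weight of the leaves below $v$.

Suppose that $t_1,t_2:K\to\operatorname{span}\{e_v\}$ and $\Lambda\ge1$ satisfy, for all $z\in K$ and all leaves $p$,
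$$\|t_a(z)\|^2\le\Lambda,\qquad|\langle t_a(z),p-z\rangle|\le1\qquad(a=1,2),\tag{3.14}$$
$$\max_{a=1,2}\langle t_a(z),p-z\rangle\ge\tfrac1{12}\qquad\text{if }z_p\le\tfrac23.\tag{3.15}$$
Let $0<\kappa\le1/(300\Lambda)$ and $c=\sqrt{\kappa/12}$. For a leaf $p$ and $z\in K$, put $s=1-z_p$ and
$$\chi=\min\{1,9s^2\},\qquad h=c\min\{1,2s\},$$
$$g_1=20\kappa\min\{s,(1-2s)_+\},\qquad g_2=-20\kappa(1-3s)_+.$$
For either sign, let $\Sigma_p^\pm(z)$ be the segment with ends
$$y_a=z+\kappa\chi\,t_a(z)+g_ae_p\pm he_0,\qquad a=1,2.\tag{3.16}$$
When $z_p\le1/2$, we have $\chi=1$, $h=c$ and $g_a=0$, so the segment is given by a rule independent of $p$. At $z=p$ it equals $[p,q]$, where $q=p-20\kappa e_p$.

**Lemma 3.6.** *For every $z\in K$, $\ \mathcal H(\Sigma_p^\pm(z),[p,q])\le\|z-p\|$.*

*Proof.* Let $u=p-\zeta e_p$ with $\zeta\in\{0,20\kappa\}$, and put $g=g_a+\zeta$. Note that $\langle e_p,p-z\rangle=s$. If $0\le g\le s/2$, then
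$$\begin{aligned}\|y_a-u\|^2-\|z-p\|^2&=-2\kappa\chi\langle t_a,p-z\rangle-2gs+\|\kappa\chi t_a+ge_p\|^2+h^2\\&\le-2\kappa\chi\langle t_a,p-z\rangle+\tfrac\kappa{12}\big(\chi+\min\{1,4s^2\}\big)-gs.\end{aligned}$$
The last expression is nonpositive in each of two cases:

- (I) $g\ge20\kappa s$, since it is then at most $(18+\frac{13}{12}-20)\kappa s^2$;
- (II) $\chi=1$ and $\langle t_a,p-z\rangle\ge1/12$.

If $s\le1/3$, case (I) applies to $(y_1,p)$ with $g=20\kappa s$, and to $(y_2,q)$ with $g=60\kappa s$.

If $s\ge1/3$, case (I) applies to $(y_1,q)$ and $(y_2,q)$, with $20\kappa\le g\le27\kappa$. By (3.15), case (II) applies to one of the pairs $(y_a,p)$, with $0\le g\le7\kappa$.

In every instance $g\le s/2$. So each end of either segment lies within $\|z-p\|$ of the other segment. The distance to a convex set is a convex function, which completes the proof. $\square$

**Theorem 3.7.** *Let $H$ be infinite-dimensional, $m=N=1$ and $f_1=0$. In each of the following classes of segment-valued mappings $S:H\to CB(H)$, finding an $\varepsilon$-solution requires in the worst case at least $2^{n-1}-1$ evaluations.*

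(a) *$C=H$, the mapping $S$ is quasi-nonexpansive with a unique fixed point, and $I-S$ is demiclosed at zero. Here $n=\lfloor(R/(61\varepsilon))^2\rfloor$.*

(b) *$C$ is a polytope, $\Omega$ is a single point $p$, and $S$ is $(1+\eta)$-Lipschitz with $\mathcal H(Sx,Sp)\le\|x-p\|$ for all $x$. Here $0<\eta\le1$ and $n=\lfloor c_0\sqrt\eta\,R/\varepsilon\rfloor$, where $c_0>0$ is an absolute constant.*

*Proof.* We may assume $n\ge1$. Take $x_1=0$ and $W_p=\{x:(P_Kx)_p>1/2\}$. These $2^n$ sets are pairwise disjoint.

(a) Given $z\in K$, descend from the root, always passing to a child of largest weight. Stop at the first node $v$ with $z_v\le2/3$, or at a leaf. Put $t_1(z)=e_v$ and $t_2(z)=-e_v$.

Either $1/3\le z_v\le2/3$, or $v$ is a leaf with $z_v>2/3$. In both cases $|\langle e_v,p-z\rangle|\ge1/3$ whenever $z_p\le2/3$. So (3.14) and (3.15) hold with $\Lambda=1$. Take $\kappa=1/300$, which gives $c=1/60$, and define
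$$S_px=\begin{cases}\Sigma_p^-(P_Kx),&\langle x,e_0\rangle\ge0,\\ \Sigma_p^+(P_Kx),&\langle x,e_0\rangle<0.\end{cases}$$
By Lemma 3.6, $\mathcal H(S_px,S_pp)\le\|x-p\|$. Comparing $e_0$-coordinates gives $d(x,S_px)\ge h$, where $h$ is computed at $P_Kx$.

Suppose that $d(u_l,S_pu_l)\to0$. Then $h\to0$, so $P_Ku_l\to p$ and $d(u_l,[p,q])\to0$. Every subsequence of $(u_l)$ thus has a further subsequence converging to a point $p-\zeta e_p$, with $\zeta\ge0$, whose projection onto $K$ is $p$. For any other leaf $p'$, this forces
$$\zeta=\langle-\zeta e_p,p'-p\rangle\le0.$$
Hence $u_l\to p$. It follows that $F(S_p)=\{p\}$, that $S_p$ is quasi-nonexpansive, and that $I-S_p$ is demiclosed at zero.

Outside $W_p$ the residual is at least $1/60$. Dilate the construction by the factor $61\varepsilon$. Then $\|p\|\le R$, and Lemma 2.4 applies.

(b) Number the leaves from left to right. For a leaf $j$, let $\vartheta_j$ be the sum of the vectors $e_w$ over all right children $w$ whose left sibling lies on the path to $j$. This is the usual dyadic decomposition of an interval. We have $\|\vartheta_j\|\le\sqrt n$. Moreover, $\langle\vartheta_j,p\rangle$ equals $1$ if $p$ lies to the right of $j$, and $0$ otherwise.

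Thus $\mu_j(z)=1-\langle\vartheta_j,z\rangle$ is the weight of the first $j$ leaves. Put $\mu_0=0$. Fix a smooth nondecreasing function $\varphi$ that equals $0$ on $(-\infty,1/12]$ and $1$ on $[1/6,\infty)$. Define
$$t_1(z)=\sum_j\big(\varphi(\mu_j(z))-\varphi(\mu_{j-1}(z))\big)\vartheta_j,$$
and define $t_2$ in the same way with left and right exchanged. These are convex combinations, so (3.14) holds with $\Lambda=n$.

If $z_p\le2/3$, the leaves on one side of $p$ have weight at least $1/6$. By symmetry, suppose it is the left side. Every $j$ with a nonzero coefficient in $t_1(z)$ then lies to the left of $p$, and
$$\langle\vartheta_j,p-z\rangle=\mu_j(z)\ge1/12.$$
This proves (3.15).

Next we bound the Lipschitz constant of $t_1$. Its coordinate at a right child with left sibling $v$ is $\varphi(\mu_j+z_v)-\varphi(\mu_j)$, where $j$ is the number of leaves to the left of $v$. Its other coordinates vanish. Between $z$ and $z'$, this coordinate changes by at most
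$$\|\varphi'\|_\infty|z_v-z'_v|+\|\varphi''\|_\infty\,z_v\sqrt n\,\|z-z'\|.$$
Since $\sum_vz_v^2\le n$, the mapping $t_1$ is $(\|\varphi'\|_\infty+n\|\varphi''\|_\infty)$-Lipschitz. The same holds for $t_2$.

The functions $\chi$, $g_a$ and $h$ have Lipschitz constants at most $6$, $60\kappa$ and $2c$, respectively. The term $he_0$ in (3.16) is orthogonal to the others, and $4c^2=\kappa/3$. So both ends are $(1+A_1\kappa n)$-Lipschitz in $z$, for an absolute constant $A_1\ge300$.

Take $\kappa=\eta/(A_1n)$, $C=K$ and $S_px=\Sigma_p^+(P_Kx)$. Then $S_p$ is $(1+\eta)$-Lipschitz, and Lemma 3.6 gives the inequality at $p$. Comparing $e_0$-coordinates shows that $\Omega=\{p\}$ and that $\operatorname{res}\ge c/2$ outside $W_p$.

Dilate by the factor $3\varepsilon/c$. Then $\|p\|=3\varepsilon n\sqrt{12A_1/\eta}$, which is at most $R$ for $c_0=(108A_1)^{-1/2}$. Lemma 2.4 completes the proof. $\square$

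## 4. Application to convex minimization problem

Taking the $f_j$ to be gradients of convex functions with Lipschitz gradient, as in [9], turns Theorem 3.2 into a result on common minimizers. The method can also minimize a convex function over the possibly disconnected set $\Omega\cap B$ itself. In this section an evaluation also returns the value and a subgradient of the objective.

**Theorem 4.1.** *Assume the hypotheses of Theorem 3.2, and let $\Phi:H\to\mathbb R$ be convex and $L$-Lipschitz. With at most $(AR/\varepsilon)^{8m+10}$ evaluations, one can find $x\in B$ such that*
$$\operatorname{res}(x)\le\varepsilon,\qquad\Phi(x)\le\min_{\Omega\cap B}\Phi+2L\varepsilon.$$

*Proof.* Let $R=1$. By Lemma 2.1, $\Omega\cap B$ is weakly sequentially compact, so the minimum is attained at some $p$. Consider the levels $\ell=\Phi(x_1)+jL\varepsilon$ for integers $|j|\le\lceil1/\varepsilon\rceil$.

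For each level, run Algorithm 3.1 with the additional stopping requirement $\Phi(x_n)\le\ell+L\varepsilon$. When this requirement fails, use (3.2) with $e_n=-\xi/\|\xi\|$, where $\xi\in\partial\Phi(x_n)$. Abandon the run if $\xi=0$. Among all outputs, return one with the least value of $\Phi$.

One of the levels satisfies $\Phi(p)\le\ell\le\Phi(p)+L\varepsilon$. For this level, a failure of the additional requirement implies $\xi\ne0$ and
$$\langle e_n,p-x_n\rangle\ge\frac{\Phi(x_n)-\Phi(p)}L\ge\varepsilon.$$
So (3.12) holds, and the proof of Theorem 3.2 applies unchanged. $\square$

**Corollary 4.2.** *Assume the hypotheses of Theorem 3.2. Let $v_l$ be the point given by Theorem 4.1 for $\Phi(x)=\|x-x_1\|$ and $\varepsilon=2^{-l}R$. Then $(v_l)$ is relatively compact in norm, and each of its cluster points is a point of $\Omega$ nearest to $x_1$. In particular, $d(v_l,\Omega)\to0$. If the nearest point is unique, then $(v_l)$ converges strongly to it.*

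*Proof.* Every subsequence has a further subsequence converging weakly to some $v$. By Lemma 2.1, $v\in\Omega$. Along this subsequence,
$$\limsup\|v_l-x_1\|\le d(x_1,\Omega)\le\|v-x_1\|\le\liminf\|v_l-x_1\|.$$
Thus $v$ is a nearest point and the norms converge, so the convergence is strong. $\square$
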